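# Dropping Inactive Constraints in Linear Semi-Infinite Programming: Counterexamples and a Sharp Condition for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit exchange method adds one violated constraint per iteration and drops all constraints with zero multiplier. We show that, when the sign constraints are imposed in every subproblem, it can converge to a wrong value in three variables. This happens even though the iterates are bounded, the subproblems are nondegenerate, and each new constraint is the unique most violated one. We then exchange the sign constraints like all others, with lexicographic tie-breaking, and determine how far the search for a violated constraint can be relaxed. Suppose that any violation of at least $\psi(s)$ is accepted, where $s$ is the largest violation and $\psi$ is nondecreasing with $0<\psi(s)\le s$. For $n\ge3$ variables, the objective values converge to the optimum on all problems with a nonempty bounded solution set if and only if $\liminf_{s\to\infty}\psi(s)/s>0$. In particular, a fixed tolerance can fail. A tolerance $\delta\|(x,1)\|$ gives termination on feasible problems in $O(\delta^{-n})$ iterations for fixed $n$, without boundedness or nondegeneracy assumptions. The exponent $n$ is exact in the worst case.

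**Key Words:** Linear semi-infinite programming, cutting plane method, exchange method, simplex method.

## 1 Introduction

Let $T$ be a compact metric space, and let $f=(f_1,\dots,f_n)^T:T\to R^n$ and $g:T\to R$ be continuous. We study the problem

$$(LSIP)\qquad \min\ c^Tx\quad\text{s.t.}\quad f(t)^Tx\ge g(t)\ \ \forall t\in T,\qquad x\ge0 .$$

For finite $S\subset T$, let $LP(S)$ be the linear program obtained by replacing $T$ with $S$. Its dual is

$$DLP(S)\qquad \max\ \sum_{t\in S}g(t)y_t\quad\text{s.t.}\quad \sum_{t\in S}f(t)y_t\le c,\qquad y\ge0 .$$

Optimal values are denoted by $V(\cdot)$, and norms are Euclidean. For an iterate $x^k$ we put $\phi_k(t)=f(t)^Tx^k-g(t)$ and call $-\phi_k(t)$ the *violation* of $t$.

The classical cutting plane method (Refs. 1–3) adds a global minimizer of $\phi_k$ to $S$ and keeps all earlier points. Wu, Fang, and Lin (Ref. 4) sought to avoid both the global search and the growth of $S$. Their explicit algorithm accepts any point with $\phi_k(t)<-\delta$ and, like the method of Lai and Wu (Ref. 5), discards the points with zero multiplier. Theorem 4.1 of Ref. 4 gives finite termination under five assumptions on the run:

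- (A1) The iterates are bounded.
- (A2) The dual subproblems are nondegenerate.
- (A3) The positive multipliers stay away from zero.
- (A4) The dual slacks of the variables with $x_j^k=0$ stay away from zero.
- (A5) The determinants of certain basis matrices stay away from zero.

Such assumptions are hard to verify in advance. Other justifications for dropping constraints use curvature, as in Topkis (Ref. 6), Zhang, Wu, and López (Ref. 7), and Zhou, Gupta, and Udell (Ref. 8). Bigi and Tomassini (Ref. 9) supply curvature through a proximal term. Eaves and Zangwill (Ref. 10) allow deletions after sufficient progress, and Murphy (Ref. 11) gives conditions for dropping columns in generalized programming. These are all sufficient conditions. They do not say whether the plain linear method needs any of them, or which relaxations of the search it can tolerate.

This paper answers both questions. Section 2 shows that the explicit algorithm can fail even with an exact global search, and that its relaxed form can fail on an open set of problems. Section 3 gives a repair which needs none of (A1)–(A5) and determines its worst-case iteration exponent. Section 4 characterizes the safe relaxations of the search for the repaired exchange step when $n\ge3$. We know of no earlier counterexamples of these kinds and no earlier necessary condition. Section 5 contains concluding remarks.

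## 2 Explicit Algorithm

Given $\delta>0$, the algorithm of Ref. 4 can be stated as follows.

**Step 0:** Choose $t_0\in T$. Put $T_1=\{t_0\}$ and $k=1$.

**Step 1:** Compute optimal solutions $x^k$ of $LP(T_k)$ and $y^k$ of $DLP(T_k)$.

**Step 2:** Look for $t_k\in T$ with $\phi_k(t_k)<-\delta$. If there is none, stop.

**Step 3:** Put $T_{k+1}=\{t\in T_k: y^k_t>0\}\cup\{t_k\}$, increase $k$, and return to Step 1.

In this section, indices of variables are read modulo $n$, and $e_j$ is the $j$th unit vector.

**Problem 2.1.** Let $n\ge3$, $c=(1,\dots,1)^T$, and $T=\mathbb Z_n\times[0,1]$. The constraint with index $(i,\tau)$ is

$$\Big(\tau+\frac{\tau^2}2\Big)x_i+(1+\tau)\sum_{p=1}^{n-1}\Big(1+\frac{\tau}{p+1}\Big)x_{i+p}\ \ge\ 1+\tau. \tag{1}$$

Adding the constraints with $\tau=0$ gives $c^Tx\ge n/(n-1)$. Equality forces $x=c/(n-1)$, and this point is feasible. So the solution is unique and $V(LSIP)=n/(n-1)$. Strictly feasible points exist.

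**Theorem 2.1:** Apply the explicit algorithm to Problem 2.1 with $0<\delta\le1$ and $t_0=(0,1)$, and let Step 2 select a global minimizer of $\phi_k$. Then this minimizer and the optimal solutions of all subproblems are unique, and (A1), (A2), (A3), and (A5) hold. The algorithm never stops, and

$$V(LP(T_k))\to1<V(LSIP).$$

The same iterates occur under every deletion rule for which $t_{k-1}\in T_k\subset\{t_{k-1},\dots,t_{k-n+1}\}$.

**Proof:** Put $r_k=2^{-k}$. We show by induction that

$$x^k=\frac{e_k}{1+r_k},\qquad t_k=(k,r_k). \tag{2}$$

Divide each constraint by its right-hand side. In constraint $t_{k-1}$, the coefficient of $x_{k-1}$ is then below $1$. The coefficient of $x_{k-1+p}$ is $1+r_{k-1}/(p+1)$. The unique largest coefficient is thus $1+r_k$, and it belongs to $x_k$. Hence the point in (2) is the unique solution of $LP(\{t_{k-1}\})$.

For $2\le p\le\min(k,n-1)$, the coefficient of $x_k$ in constraint $t_{k-p}$ is

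$$1+\frac{2^p}{p+1}\,r_k>1+r_k .$$

These constraints therefore hold strictly at that point, which is consequently the unique solution of $LP(T_k)$. By complementary slackness, the dual solution is unique and is supported on $t_{k-1}$. Its one positive multiplier is $1/[(1+r_{k-1})(1+r_k)]\ge1/3$, and $n-1$ dual slacks are positive. So it is nondegenerate, and Step 3 gives $T_{k+1}=\{t_{k-1},t_k\}$.

Next,

$$\phi_k(k,\tau)=-1+\frac{\tau^2/2-r_k\tau}{1+r_k}.$$

This has its unique minimum at $\tau=r_k$, with value less than $-1$. For $i\ne k$ in $\mathbb Z_n$,

$$\phi_k(i,\tau)\ge(1+\tau)\Big(\frac1{1+r_k}-1\Big)\ge-\frac23 .$$

This proves (2), and $c^Tx^k\to1$. The matrix in (A5) is the single number $f_k(t_{k-1})\ge1$. $\square$

Only (A4) fails here, so this assumption cannot be removed from Theorem 4.1 of Ref. 4. Delaying the deletions does not help. A rule which deletes a point after $M$ consecutive zero multipliers is defeated by $n=M+2$.

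The index set can also be made an interval. Join the $n$ segments of $T$ and interpolate the data linearly between their endpoints. The new constraints are convex combinations of endpoint constraints, so they are redundant and never minimize $\phi_k$.

Problem 2.1 relies on exact ties at $\tau=0$. With the relaxed search, failure survives perturbation of the data.

**Theorem 2.2:** Let $n=3$, $c=(1,1,1)^T$, and $T=\mathbb Z_3\times[-\frac12,\frac12]^2$. Suppose that the continuous data at $(i,\tau)$ differ by at most $0.01$ from

$$f_i=0,\qquad f_{i+1}=1+\tau_1,\qquad f_{i+2}=1+\tau_2,\qquad g=1 .$$

Then $2<V(LSIP)<\infty$. For every $0<\delta\le0.9$, the explicit algorithm has an infinite run which satisfies (A1) and (A2) and has $V(LP(T_k))\to1$.

**Proof:** The point $(2,2,2)^T$ is feasible. Adding the three constraints with $\tau=(-\frac12,-\frac12)$ gives $1.03\,c^Tx\ge2.97$.

On the $i$th square we have $|f_i/g|<0.03$, and the map

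$$\tau\mapsto(f_{i+1}/g-1,\ f_{i+2}/g-1)$$

is within $0.03$ of the identity in each coordinate. By Brouwer's fixed point theorem, its image contains $[0,\frac14]^2$.

Put $r_k=2^{-k-1}$, and choose $t_k$ in the $k$th square with image $(r_k/2,r_k/3)$. The first two paragraphs of the preceding proof apply to these normalized coefficients. They give nondegenerate subproblems with $x^k=e_k/(1+r_k)$. Finally, $\phi_k(t_k)\le0.01-0.99<-\delta$. $\square$

## 3 Relative Tolerance

In Section 2 the sign constraints are enforced exactly, while all other constraints must pass a tolerance test. We now remove this distinction. Represent each sign constraint by an isolated point of $T$ with $f=e_j$ and $g=0$, and consider

$$(P)\qquad \min\ c^Tx\quad\text{s.t.}\quad f(t)^Tx\ge g(t)\ \ \forall t\in T .$$

We use the semi-infinite simplex method (Refs. 12 and 13) with the lexicographic rule (Ref. 14). Order points lexicographically by $(c^Tx,x_1,\dots,x_n)$. Let $E\subset T$ consist of $n$ points with linearly independent vectors $f(t)$, and let $x(E)$ satisfy these $n$ constraints with equality. We call $E$ a *basis* if $x(E)$ is the least point satisfying the inequalities in $E$. Equivalently, for all small $\epsilon>0$, the vector

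$$c_\epsilon=c+(\epsilon,\epsilon^2,\dots,\epsilon^n)^T$$

is a strictly positive combination of the $f(t)$, $t\in E$. If this holds for $c$ itself, then $E$ is a basis and is called *nondegenerate*. Every solvable $LP(S)$ supplies a basis. If $c\ge0$, the sign constraints form one.

Suppose that $(P)$ is feasible and that $t$ is violated at $x(E)$. The ratio test for $c_\epsilon$ shows that $E\cup\{t\}$ contains exactly one basis $E'\ne E$. Passing to $E'$ is a *pivot*, and $x(E')$ is lexicographically larger than $x(E)$. If $y'_t$ is the coefficient of $f(t)$ when $c$ is expanded in $E'$, then

$$c^Tx(E')-c^Tx(E)=y_t'\,\big(g(t)-f(t)^Tx(E)\big). \tag{3}$$

A *run* is a sequence of bases $E_k$ joined by pivots on points $t_k$, with $x^k=x(E_k)$. For nondegenerate bases of a problem without sign constraints, a pivot is exactly the exchange step of Section 2.

The repaired algorithm is the following.

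**Step 0:** Choose a basis $E_1$ and put $k=1$.

**Step 1:** Look for any $t_k\in T$ with $\phi_k(t_k)<-\delta\|(x^k,1)\|$. If there is none, stop.

**Step 2:** Pivot on $t_k$, increase $k$, and return to Step 1.

Define the *relative violation* of the $k$th pivot as

$$\frac{-\phi_k(t_k)}{\|(f(t_k),g(t_k))\|\ \|(x^k,1)\|}\in(0,1].$$

**Theorem 3.1:** A run in which every pivot has relative violation at least $\theta\in(0,1]$ has at most $n!\,(12/\theta)^n$ iterates.

**Proof:** Let $\ell_t$ be the unit vector along $(f(t),-g(t))$, and let $z_k$ be the unit vector along $(x^k,1)$. Then

$$\ell_t^Tz_k=0\quad(t\in E_k),\qquad \ell_{t_k}^Tz_k\le-\theta .$$

Let $N_r$ be the supremum of the number of iterates in a stretch $E_p,\dots,E_q$ whose bases all contain one set $F$ of $n-r$ points. Clearly $N_0\le1$. We show by induction that $N_r\le r!\,(12/\theta)^r$.

*A monotone angle.* Fix such a stretch with $r\ge1$. Put $L=\{z:\ell_t^Tz=0\ \forall t\in F\}$. Let $\bar c$ be the first of $c,e_1,\dots,e_n$ which is nonconstant as a linear function on the affine space $\{x:(x,1)\in L\}$. Then $\bar c^Tx^k$ is nondecreasing along the stretch.

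The orthogonal projections of $(\bar c,0)$ and $(0,1)$ onto $L$ span a plane $\Pi$. The projection of $(x^k,1)$ onto $\Pi$ has inner products $\bar c^Tx^k$ and $1$ with these two vectors. It therefore moves monotonically along a line which misses the origin. With a suitable orientation, its polar angle $\alpha_k$ is nondecreasing and lies in $(0,\pi)$. If $w_k\in\Pi$ is a unit vector orthogonal to $z_k$, then

$$|w_k^Tz_i|\le\alpha_k-\alpha_i\qquad(p\le i\le k). \tag{4}$$

*Iterates with an original constraint.* Consider those $k$ for which some element of $E_p\setminus F$ belongs to all of $E_p,\dots,E_k$. There are at most $rN_{r-1}$ of them.

*The other iterates.* For any other $k$, all $r$ elements of $E_k\setminus F$ entered during the stretch. Let $i_1<\dots<i_r<k$ be the pivots at which they last entered, and let $\ell_1,\dots,\ell_r$ be their unit vectors. Put

$$L_j=\{z\in L:\ell_1^Tz=\dots=\ell_j^Tz=0\},\qquad \beta_j=\max\{|w_k^Tz|:z\in L_j,\ \|z\|=1\}.$$

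Then $\beta_0=1$. Also $\beta_r=0$, because $L_r$ is spanned by $z_k$.

The first $j-1$ of these constraints belong to $E_{i_j}$. Hence $z_{i_j}\in L_{j-1}$, while $\ell_j^Tz_{i_j}\le-\theta$. Every unit vector of $L_{j-1}$ can thus be written as $z'+\lambda z_{i_j}$ with $z'\in L_j$, $|\lambda|\le1/\theta$, and $\|z'\|\le2/\theta$. By (4),

$$\beta_{j-1}\le\frac2\theta\,\beta_j+\frac{\alpha_k-\alpha_{i_j}}\theta .$$

Iterating gives

$$1\le\frac12\sum_{j=1}^r\Big(\frac2\theta\Big)^j(\alpha_k-\alpha_{i_j}).$$

Since $\sum_{j\le r}2^{-j}<1$, there is a $j$ with

$$\alpha_k-\alpha_{i_j}\ge\eta_j:=2(\theta/4)^j. \tag{5}$$

*Counting.* For each $j$, cover $(0,\pi)$ by at most $2(4/\theta)^j$ disjoint half-open intervals of length $\eta_j$. Take $j$ as in (5), and let $m$ be the first iterate of the stretch whose angle lies in the same interval as $\alpha_k$. Then $m>i_j$. So $j$ elements of $E_m\setminus F$ belong to all of $E_m,\dots,E_k$.

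The interval determines $m$, and there are $\binom rj$ choices of these elements. Each choice accounts for at most $N_{r-j}$ iterates. Therefore

$$N_r\le rN_{r-1}+2\sum_{j=1}^r\binom rj\Big(\frac4\theta\Big)^jN_{r-j}
\le r!\Big(\frac{12}\theta\Big)^r\Big[\frac1{12}+2(e^{1/3}-1)\Big].$$

The bracket is less than $1$. Taking $r=n$ completes the proof. $\square$

In contrast with the simplex bounds of Kitahara and Mizuno (Ref. 15), no lower bound on positive basic variables is involved. To apply the theorem, define

$$\Lambda=\max_{t\in T}\|(f(t),g(t))\|,\qquad s(x)=\max\Big\{0,\ \max_{t\in T}\big(g(t)-f(t)^Tx\big)\Big\}.$$

**Theorem 3.2:** Let $(P)$ be feasible and $0<\delta\le\Lambda$. From any basis, the repaired algorithm stops within $n!\,(12\Lambda/\delta)^n$ iterations.

If the solution set is nonempty and bounded, there is a constant $\rho$ such that

$$\|(x,1)\|\le\rho\,(1+s(x))\qquad\text{whenever }c^Tx\le V(P). \tag{6}$$

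In that case, for $\delta\le1/(2\rho)$, the output $x$ satisfies $c^Tx\le V(P)$ and $s(x)\le2\rho\delta$. If moreover $\hat x$ satisfies all constraints with slack at least $\sigma>0$, then

$$V(P)-c^Tx\le\frac{2\rho\delta}\sigma\,\big(c^T\hat x-V(P)\big).$$

**Proof:** The first assertion is Theorem 3.1 with $\theta=\delta/\Lambda$.

If (6) fails for every $\rho$, there are points $x_j$ with $c^Tx_j\le V(P)$, $\|x_j\|\to\infty$, and $s(x_j)/\|x_j\|\to0$. A limit point $d$ of $x_j/\|x_j\|$ satisfies $c^Td\le0$ and $f(t)^Td\ge0$ for all $t$. The solution set then contains a ray, a contradiction.

Every iterate solves a relaxation of $(P)$, so $c^Tx\le V(P)$. At termination,

$$s(x)\le\delta\|(x,1)\|\le\delta\rho(1+s(x)),$$

which gives $s(x)\le2\rho\delta$. Finally, $(\sigma x+s(x)\hat x)/(\sigma+s(x))$ is feasible. Comparing its value with $V(P)$ proves the last inequality. $\square$

The sign constraints hold to the same accuracy as the others. The next result shows that the exponent $n$ cannot be lowered. Its back-and-forth path is in the spirit of the Klee–Minty construction (Ref. 16).

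**Theorem 3.3:** Let $n\ge2$ and $0<\theta\le1/(400\sqrt n)$. Some feasible problem with finitely many constraints has a run of nondegenerate bases with at least $(400\sqrt n\,\theta)^{-n}$ pivots, each of relative violation greater than $\theta$.

**Proof:** Put $K=2\lfloor1/(400\sqrt n\,\theta)\rfloor$ and $h=1/(5K)$. Then $K$ is even, $K\ge1/(400\sqrt n\,\theta)$, and $40\sqrt n\,\theta\le h\le1/10$. We first build a run for $c=e_1$, and arrange feasibility and nondegeneracy afterwards.

For signs $\sigma_1=1$ and $\sigma_2,\dots,\sigma_n\in\{\pm1\}$, define

$$v_j=\sigma_je_j-h\sigma_{j+1}e_{j+1}\quad(j<n),\qquad v_n=\sigma_ne_n .$$

A *chain* at $x$ consists of the constraints through $x$ with normals $v_1,\dots,v_n$. It is a basis because $e_1=\sum_jh^{j-1}v_j$. Along the edge which releases $v_j$, the quantity $\sigma_jx_j$ increases and $x_{j+1},\dots,x_n$ stay fixed. Below, each entering constraint passes through the new iterate.

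For $2\le j\le n$, a *lap of level $j$* starts from a chain with $\sigma_ix_i=-2$ for all $i\ge j$. It has three parts.

(a) If $j<n$, perform $K$ laps of level $j+1$. If $j=n$, do the following $K$ times: release $v_n$, increase $\sigma_nx_n$ by $h$, and enter a constraint with normal $v_n$.

(b) Release $v_j$ and move until $\sigma_jx_j=2+h$. Enter a constraint with normal $v^*=\sigma_{j-1}e_{j-1}+h\sigma_je_j$.

(c) Release $v_{j-1}$ and move until $\sigma_jx_j=2$. Enter a constraint with normal $-\sigma_je_j-h\sigma_{j+1}e_{j+1}$, omitting the last term if $j=n$. Then reverse the sign $\sigma_j$.

The lap ends at a chain with $\sigma_ix_i=-2$ for all $i\ge j$. The constraint with normal $v_{j-1}$ stays tight in (a) and (b), and the one with normal $v^*$ stays tight in (c). So the lap increases $\sigma_{j-1}x_{j-1}$ by $h(4+h)+h^2\le5h$. It follows that part (a) of any lap increases $\sigma_jx_j$ by at most $5Kh=1$.

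The move in (b) therefore increases $\sigma_jx_j$ by some $\lambda\ge3$, and the entering constraint has violation $2h\lambda$. The violations in (c), and in (a) for $j=n$, equal $h$.

Start with all signs positive and $x=(0,-2,\dots,-2)^T$, and perform $K$ laps of level $2$. There are at least $K^n$ pivots. By downward induction on the level, $|x_j|\le2+h$ for $j\ge2$ throughout, and $0\le x_1\le1$.

We must check that the set reached in (b) is a basis. We have

$$e_1=\sum_{i\le j-2}h^{i-1}v_i+\tfrac12h^{j-2}(v_{j-1}+v^*).$$

Minimizing $x_1$ makes these $j$ constraints tight and fixes $x_1,\dots,x_j$. If $j<n$, then $\sigma_{j+1}=1$ at this moment, since $K$ is even. Hence $e_{j+1}=\sum_{i>j}h^{i-j-1}v_i$, and minimizing $x_{j+1}$ makes the remaining constraints tight. So the set is a basis.

Now change variables by $x'=x/(1+x_1)$. This preserves lexicographic order on $\{x_1>-1\}$ and turns a constraint $v^Tx\ge b$ into

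$$v^Tx'\ge b(1-x_1').$$

Bases and pivots are preserved. Every normal has first component $0$ or $1$, so $x'=e_1$ satisfies all transformed constraints.

Before the change, $\|(v,b)\|\le3$ and $\|(x,1)\|\le4\sqrt n$. In homogeneous coordinates the change is a linear map with condition number less than $3$. All relative violations are therefore at least $h/(36\sqrt n)>\theta$. Finally, replacing $c$ by $c_\epsilon$ with $\epsilon$ small makes all of the finitely many bases nondegenerate. $\square$

Scaling each constraint of this example so that $\|(f(t),g(t))\|=1$ gives a run of the repaired algorithm with $\Lambda=1$ and $\delta=\theta$.

## 4 Admissible Relaxations

It remains to decide whether the tolerance has to grow with the iterate. Call $\psi:(0,\infty)\to(0,\infty)$ a *forcing function* if it is nondecreasing and $\psi(s)\le s$. A run for $(P)$ is *$\psi$-admissible* if

$$-\phi_k(t_k)\ge\psi(s_k)\qquad\text{for all }k,\quad\text{where } s_k=s(x^k).$$

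The exact search corresponds to $\psi(s)=s$. The fixed tolerance of Ref. 4 corresponds to $\psi(s)=\min(s,\delta)$.

The numerical examples of Ref. 4 are one-sided $L_1$ approximation problems on an interval. We use the same kind of problem on a square.

**Problem 4.1.**

$$\min\ x_3\quad\text{s.t.}\quad u_1x_1+u_2x_2+x_3\ge g(u)\quad\forall u\in[-1,1]^2,$$

where $g$ is continuous and

$$|g(u)-g_0(u)|\le\epsilon\|u\|^2,\qquad g_0(u)=4u_1^2u_2^2-u_1^2-u_2^2 .$$

The problem is strictly feasible, and the four corner constraints show that its solution set is nonempty and bounded. Averaging the constraints at $(1,1)$ and $(-1,-1)$ gives $V(P)\ge2-2\epsilon$. Up to adding an affine function, which merely translates the iterates, the allowed $g$ include a $C^2$ neighborhood of $g_0$.

**Theorem 4.1:** There is an absolute constant $\epsilon\in(0,\frac12)$ with the following property. Let $\psi$ be a forcing function with $\psi(4)\le1/5$ and $\liminf_{s\to\infty}\psi(s)/s=0$. Then Problem 4.1 has an infinite $\psi$-admissible run of nondegenerate bases in which every entering violation is at least $1/7$. Its iterates are unbounded, and its objective values tend to $0<V(P)$.

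**Proof:** Put $\omega_1=\epsilon$. Given $\omega_k$, choose $M_k\ge12$, put $\omega_{k+1}=\omega_k/M_k$, and then choose $0<q_k\le\omega_{k+1}$, so that

$$\psi(M_k)\le\frac{M_k}3,\qquad \psi\Big(\frac1{q_k}\Big)\le\frac{\omega_{k+1}}{7q_k}. \tag{7}$$

Both choices are possible because the lower limit is zero. For odd $k$, define

$$P_k=(\omega_k,0),\qquad A_k=(-1,q_k),\qquad B_k=(-\tfrac12,-q_k).$$

For even $k$, use the same formulas with the two coordinates interchanged. The run passes through

$$\Delta_k=\{P_k,A_k,B_k\},\quad \Delta_k'=\{P_k,B_k,P_{k+1}\},\quad \Delta_k''=\{B_k,P_{k+1},A_{k+1}\},\quad \Delta_{k+1},\ \dots$$

The hypothesis on $g$ is symmetric in the coordinates, so it suffices to treat odd $k$. We omit the index $k$ and use a prime on points and parameters for the index $k+1$. Thus

$$P'=(0,\omega'),\qquad A'=(q',-1),\qquad B'=(-q',-\tfrac12).$$

A triangle is a nondegenerate basis exactly when the origin is in its interior. This holds for all three triangles, since none is collinear and

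$$\frac3{2\omega}P+A+B=0,\qquad \frac1{2\omega}P+B+\frac q{\omega'}P'=0,\qquad 2q'B+A'+\frac{1+2qq'}{\omega'}P'=0 .$$

Each iterate is the affine interpolant of $g$ on its triangle. All constants in the following estimates are absolute. We have $g(P)=O(\omega^2)$, $g(P')=O(\omega'^2)$, and $\max g\le2+O(\epsilon)$. The values of $g$ at $A,A'$ are $-1+O(\epsilon)$, and those at $B,B'$ are $-\frac14+O(\epsilon)$.

On $\Delta$, we have $x_3=g(P)-\omega x_1$. Adding the equations at $A$ and $B$ gives $2x_3-\frac32x_1=-\frac54+O(\epsilon)$. The equation at $B$ then determines $x_2$.

On $\Delta'$, substitute $x_1=(g(P)-x_3)/\omega$ and $x_2=(g(P')-x_3)/\omega'$ in the equation at $B$. This gives

$$x_3\Big(1+\frac1{2\omega}+\frac q{\omega'}\Big)=-\frac14+O(\epsilon),\qquad\text{where } \frac q{\omega'}\le1 .$$

On $\Delta''$, the equations are an $O(\epsilon)$ perturbation of the nonsingular system

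$$x_3-\tfrac12x_1=-\tfrac14,\qquad x_3=0,\qquad x_3-x_2=-1 .$$

The solutions are listed in Table 1.

Table 1: One cycle of the run

| Basis | $x_1$ | $x_2$ | $x_3$ | Entering point | Violation at least | $s(x)$ at most |
|---|---|---|---|---|---|---|
| $\Delta$ | $\frac56+O(\epsilon)$ | $-(\frac16+O(\epsilon))/q$ | $-(\frac56+O(\epsilon))\omega$ | $P'$ | $\omega'/(7q)$ | $1/q$ |
| $\Delta'$ | $\frac12+O(\epsilon)$ | $(\frac12+O(\epsilon))M$ | $-(\frac12+O(\epsilon))\omega$ | $A'$ | $M/3$ | $M$ |
| $\Delta''$ | $\frac12+O(\epsilon)$ | $1+O(\epsilon)$ | $O(\epsilon)$ | $B'$ | $1/5$ | $4$ |

Indeed, the three violations are

$$O(\omega'^2)+\big(\tfrac56+O(\epsilon)\big)\omega+\big(\tfrac16+O(\epsilon)\big)\frac{\omega'}q,\qquad
-1+\big(\tfrac12+O(\epsilon)\big)M,\qquad \tfrac14+O(\epsilon).$$

The last column follows from $s(x)\le\max g+|x_1|+|x_2|+|x_3|$. All the tabulated bounds hold when $\epsilon$ is a sufficiently small absolute constant.

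Consecutive bases differ in one point, and the new point is violated, so each step is a pivot. By (7), $\psi(4)\le1/5$, and the monotonicity of $\psi$, the run is $\psi$-admissible. Every violation is at least $1/7$. The first row of the table shows that the iterates are unbounded and that the increasing values $x_3$ tend to $0$. $\square$

In particular, every fixed tolerance $\delta<1/7$ can fail on Problem 4.1, although there are no sign constraints. We can now give the characterization.

**Theorem 4.2:** Let $n\ge3$ and let $\psi$ be a forcing function. The following are equivalent.

(i) $\liminf_{s\to\infty}\psi(s)/s>0$.

(ii) On every problem $(P)$ in $n$ variables with a nonempty bounded solution set, every infinite $\psi$-admissible run has $\inf_ks_k=0$.

(iii) On every such problem, every infinite $\psi$-admissible run has $c^Tx^k\to V(P)$.

**Proof:** Assume (i) and fix $\delta>0$. Since $\psi$ is positive and nondecreasing, $\kappa=\inf_{s\ge\delta}\psi(s)/s$ is positive. As long as $s_k\ge\delta$, inequality (6) gives

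$$-\phi_k(t_k)\ge\kappa s_k\ge\frac{\kappa\delta}{1+\delta}(1+s_k)\ge\frac{\kappa\delta}{(1+\delta)\rho}\,\|(x^k,1)\| .$$

By Theorem 3.1, an iterate with $s_k<\delta$ occurs after at most

$$n!\,\Big(\frac{12\Lambda\rho(1+\delta)}{\kappa\delta}\Big)^n$$

pivots. This proves (ii).

Assume (ii). A subsequence with $s_k\to0$ is bounded by (6), and its limit points are feasible. The values $c^Tx^k$ are nondecreasing and at most $V(P)$. Hence (iii) holds.

Finally, suppose that (i) fails. Choose $\lambda>0$ with $\psi(4\lambda)\le\lambda/5$. Apply Theorem 4.1 with $g=g_0$ to the forcing function $s\mapsto\psi(\lambda s)/\lambda$. Multiplying $g_0$ by $\lambda$ multiplies all iterates and violations by $\lambda$. We obtain a $\psi$-admissible run whose values tend to $0<V(P)$. For $n>3$, add variables with cost $1$ and constraints $x_j\ge0$, which stay in the basis throughout. So (iii) fails. $\square$

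Thus, when the maximal violation is large, a fixed fraction of it is sufficient, and no forcing function with a smaller order of growth is. For nondegenerate runs, the restriction $n\ge3$ is essential.

**Theorem 4.3:** Let $n=2$, let $(P)$ be feasible, and let $\delta>0$. Every run of nondegenerate bases whose entering violations are all at least $\delta$ is finite.

**Proof:** Suppose that the run is infinite. Normalize $\|c\|=1$, and let $w$ be a unit vector orthogonal to $c$. Write $c=\sum_{t\in E_k}y_t^kf(t)$, and put $\eta_k=y^{k+1}_{t_k}\|f(t_k)\|$. The objective values are bounded above, so (3) gives $\sum_k\eta_k<\infty$.

The number $m_k=y_t^k|f(t)^Tw|$ is positive and is the same for both $t\in E_k$. Clearly $m_{k+1}\le\eta_k$, so $m_k\to0$.

For $k\ge2$, let $t$ be the common element of $E_k$ and $E_{k+1}$. The triangle inequality gives $y_t^{k+1}\|f(t)\|\ge1-\eta_k$. Since $t_{k-1}\in E_k$, it also gives $y_t^k\|f(t)\|\le1+\eta_{k-1}$, whether or not $t=t_{k-1}$. Thus

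$$\frac{m_{k+1}}{m_k}=\frac{y_t^{k+1}}{y_t^k}\ge\frac{1-\eta_k}{1+\eta_{k-1}} .$$

The summability of $\eta_k$ now implies $\inf_km_k>0$, a contradiction. $\square$

## 5 Concluding Remarks

The explicit exchange method can fail for two separate reasons. Sign constraints enforced in every subproblem can make it cycle near a nonoptimal level, even with an exact global search. A fixed tolerance can let the iterates escape to infinity while the objective stalls. Both failures occur in three variables.

Both disappear when all constraints are exchanged by the same lexicographic pivot rule and the tolerance is proportional to $\|(x^k,1)\|$. The resulting algorithm stores $n$ constraints and needs a complete search of $T$ only for its final test. Its iteration bound does not depend on the dimension of $T$. This achieves the two aims of Ref. 4 without assumptions on the behavior of the run.

The results concern worst cases in exact arithmetic. We have not determined whether failure with an exact global search can persist on an open set of problems. Theorems 3.1 and 3.3 agree in the exponent of the tolerance but leave a gap in the factor depending on $n$.
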